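# THE FAILURE OF MINIMIZER EXTRACTION IN NONCOMMUTATIVE POLYNOMIAL OPTIMIZATION IS ROBUST

Claude

*Autonomous unpublished manuscript*

**Abstract.** In commutative polynomial optimization the optimum is computable, and generic Archimedean problems are solved by a flat moment relaxation of finite order. This article shows that both properties fail on open sets for eigenvalue optimization of noncommutative polynomials. Two symmetric variables and one Archimedean constraint, strictly satisfied at the origin, suffice. First, there is a nonempty open set of constraints of a fixed degree with the following property. For each of them, as the objective ranges over rational polynomials of unbounded degree, no algorithm approximates the optimum to a fixed accuracy, and the Helton–McCullough Positivstellensatz has no computable degree bound. Second, there is a nonempty open set of problems, with a constraint of degree 20, for which no relaxation is exact and no pair of matrices is a minimizer.

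*Key words and phrases.* polynomial optimization, noncommutative polynomial, Hankel matrix, flat extension, genericity, undecidability, property (T).

## 1. Introduction

Commutative polynomial optimization (POP) is well behaved in two ways. Its optimal values are computable [Tar51], and for Archimedean constraints the order of the Lasserre relaxation [Las01] needed for a given accuracy obeys an explicit bound [NS07]. Moreover, for generic Archimedean data the relaxations are exact at a finite order [Nie14], and minimizers can be extracted from a flat truncation of the optimal Hankel matrix [Nie13]. A small perturbation of the data therefore removes the obstacles to extraction.

We ask whether this remains true in noncommutative polynomial optimization (NCPOP). For symmetric polynomials $f,s$ in two noncommuting variables, the problem is to compute

$$\lambda_{\min}(f,s)=\inf\{\langle f(X,Y)v,v\rangle : s(X,Y)\succeq0,\ \|v\|=1\},\tag{1.1}$$

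where $X,Y$ are bounded self-adjoint operators on a Hilbert space. If $\deg s=2m$, $d\ge m$ and $\deg f\le 2d$, the relaxation of order $d$ is

$$\lambda^{(d)}(f,s)=\inf\{\varphi(f):\ \varphi(1)=1,\ \varphi(p^*p)\ge0\ (\deg p\le d),\ \varphi(p^*sp)\ge0\ (\deg p\le d-m)\}.\tag{1.2}$$

Here $\varphi$ is a symmetric linear functional on polynomials of degree at most $2d$. For Archimedean $s$, the values $\lambda^{(d)}$ increase to $\lambda_{\min}$ [HM04, PNA10].

When an optimal $\varphi$ has a flat Hankel matrix, the Gelfand–Naimark–Segal (GNS) construction returns a matrix minimizer. Klep, Povh and Volčič [KPV18] proved that this step tolerates small departures from flatness, and they observed that numerical solutions are usually almost flat. This leads to the question studied here: *does extraction succeed in NCPOP after a small perturbation of the data?*

It does for free spectrahedra, where no perturbation is needed [HKM12]. On the negative side, positivity can be undecidable [MSZ], approximating the commuting operator value of a game is undecidable [Lin25], and the relaxations need not be exact at any order [FKM+]. Recent work also shows that the order of exactness is unbounded in the simplest Bell scenario [Pak26, Cha26].

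All these negative results impose exact commutation relations, which an arbitrarily small perturbation destroys. Indeed, once commutators are only required to be small, solutions of the relaxations can be rounded to matrices with an explicit error bound [CV15]. So they leave open the possibility that the bad instances are exceptional, as they are in POP.

### 1.1. Contributions

We show that the bad instances are not exceptional. Both results below concern one Archimedean constraint $s$ with real coefficients and $s(0,0)>0$. Open sets are taken in the space of *all* symmetric polynomials of the given degree.

(i) In Section 3 we construct a nonempty open set $\mathcal S$ of constraints of a fixed degree, and a computable sequence of objectives $f_n$ of unbounded degree. For every $s\in\mathcal S$, the value $\lambda_{\min}(f_n,s)$ is at least $1$ if a fixed machine halts on input $n$, and at most $-1$ otherwise (Theorem 3.5). Consequently, for every $s\in\mathcal S$, no algorithm produces upper bounds converging to the optimum for all rational objectives, and there is no computable degree bound (Corollary 3.6).

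(ii) In Section 4 we fix the degree of the objective as well. On a nonempty open set of pairs $(f,s)$ with $\deg s=20$, the relaxation of order $d$ misses the optimum by at least $C^{-d}$, and $n\times n$ matrices miss it by at least $C^{-1}n^{-120}$ (Theorem 4.3). Thus the noncommutative analog of Nie's genericity theorem is false.

Two variables cannot be reduced to one, since one variable gives a commutative problem.

The proof of (i) simulates a counter machine by operator relations that only need to hold up to a fixed tolerance. Property (T) corrects the error after every step. Several ingredients come from earlier work:

- Spectral gaps of tensor products with finite-dimensional representations were used to obstruct liftings by Wassermann [Was91] and, for asymptotic homomorphisms, by Manuilov and Thomsen [MT07].
- Replacing zero tests by branching is due to Lincoln, Mitchell, Scedrov and Shankar [LMSS92].
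- We recall, but have not been able to check, that a 2026 OpenAI preprint on Kirchberg's embedding problem combines property (T) with the doubling endomorphism of the group used below. We claim no priority for that combination and use no result of that preprint.

The proof of (ii) uses small dilations of feasible points, a standard device in free convexity, together with a rank count.

## 2. Preliminaries

### 2.1. Polynomials and constraints

The free algebra $\mathbb R\langle x,y\rangle$ carries the involution $*$ that fixes $x,y$ and reverses words. Let $\mathrm{Sym}_k$ be the space of symmetric polynomials of degree at most $k$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. Write $p\le q$ if $q-p$ is a sum of hermitian squares, and put

$$W_k=\sum_{|w|=k}w^*w,$$

where $w$ runs over words.

The quadratic module of $s$ consists of the sums of terms $p^*p$ and $p^*sp$. The constraint $s$ is **Archimedean** if this module contains $R^2-x^2-y^2$ for some $R$. We write $\mathcal D_s$ for the class of self-adjoint pairs with $s(X,Y)\succeq0$, and $\mathcal B_R$ for those with $\|X\|,\|Y\|\le R$.

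Hilbert spaces are complex. Since coefficients are real, real Hilbert spaces give the same value in (1.1). A pair $(X,Y)$ and a unit vector $v$ define the symmetric functional $p\mapsto\operatorname{Re}\langle p(X,Y)v,v\rangle$.

### 2.2. Two lemmas

**Lemma 2.1.** *Let $m\ge2$, $\eta>0$ and $s_0\in\mathrm{Sym}_{2m-1}$. There are $R,\delta>0$ such that*

$$s=s_0-\eta W_m-\sigma+h$$

*is Archimedean, with $\mathcal D_s\subseteq\mathcal B_R$, for every sum of hermitian squares $\sigma$ and every $h\in\mathrm{Sym}_{2m}$ with $\|h\|_1\le\delta$.*

*Proof.* The inequality $2z^2\le\varepsilon z^4+\varepsilon^{-1}$ for $z\in\{x,y\}$ gives

$$2W_k\le\varepsilon W_{k+1}+2\varepsilon^{-1}W_{k-1}.$$

By induction, $W_k\le\varepsilon W_m+C_\varepsilon$ for all $k<m$ and $\varepsilon>0$.

A word $w$ of length less than $2m$ factors as $u^*u'$ with $|u|<m$ and $|u'|\le m$. Then $\pm(w+w^*)\le\varepsilon u'^*u'+\varepsilon^{-1}u^*u$. If $|w|=2m$, then $\pm(w+w^*)\le2W_m$. Hence, for small $\delta$,

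$$s\le s+\sigma\le C-\tfrac\eta2W_m\le R^2-x^2-y^2,$$

with $C$ and $R$ independent of $\sigma$ and $h$. □

**Lemma 2.2.** *If $s(0,0)>0$, then there are $C>1$ and a functional $\psi$, coming from a point of $\mathcal D_s$, such that $\psi(p^*sp)\ge C^{-d}\|p\|_1^2$ whenever $d\ge1$ and $\deg p\le d$.*

*Proof.* Let $(e_w)$ be an orthonormal basis indexed by words, and let $L_ze_w=e_{zw}$. Put $X=\varepsilon(L_x+L_x^*)$ and $Y=\varepsilon(L_y+L_y^*)$. For small $\varepsilon$ we have $s(X,Y)\succeq s(0,0)/2$. Let $\psi$ be given by the vector $e_1$ of the empty word.

The recursion $e_{zw}=(L_z+L_z^*)e_w-L_z^*e_w$ shows that $e_w=p_w(X,Y)e_1$, where $p_w$ has leading word $w$ and $\|p_w\|_1\le(1+\varepsilon^{-1})^{|w|}$. Expanding $p$ in the $p_w$ gives

$$\|p\|_1\le(1+\varepsilon^{-1})^d\,2^{(d+1)/2}\,\|p(X,Y)e_1\|.\qquad\square$$

## 3. Robust failure of computability

This section contains our first main result. We first show that the presence of a finite-dimensional representation inside an approximate representation is a stable piece of information. We then compute with this information.

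### 3.1. Approximate representations

The group $\Gamma=\mathbb Z^3\rtimes SL_3(\mathbb Z)$ is finitely presented and has property (T) [BHV08, Example 1.7.4]. Fix a finite symmetric generating set $\Sigma$, and finitely many relators in these letters that present $\Gamma$ as a monoid. Property (T) provides a rational $\kappa>0$ such that

$$\sum_{g\in\Sigma}(\pi(g)-1)^*(\pi(g)-1)\succeq4\kappa^2\tag{3.1}$$

for every unitary representation $\pi$ without nonzero invariant vectors.

For $\varepsilon\le1$, an **$\varepsilon$-representation** is a family $a=(a_g)_{g\in\Sigma}$ of operators on a Hilbert space $\mathcal H$ such that $a_g^*a_g$, $a_ga_g^*$ and all relators are within $\varepsilon$ of $1$ in operator norm. For each $h\in\Gamma$ fix a word representing $h$, taking the empty word for the identity. Let $a(h)$ be its value. Two fixed words that represent the same element have values within $O(\varepsilon)$ of each other.

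Let $\sigma$ be a unitary representation of $\Gamma$ on a finite-dimensional space $V$. The **defect** of a map $T:V\to\mathcal H$ is

$$\Big(\sum_{g\in\Sigma}\|a_gT-T\sigma(g)\|_2^2\Big)^{1/2},$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Let $\nu(a,\sigma)$ be the infimum of the defects of the maps with $\|T\|_2=1$. Then

$$\nu(a,\sigma\oplus\sigma')=\min\{\nu(a,\sigma),\nu(a,\sigma')\}.$$

**Lemma 3.1.** *For every $\gamma>0$ there is $\varepsilon>0$ such that $\nu(a,\sigma)\notin[\gamma,\kappa]$ for all $\varepsilon$-representations $a$ and all finite-dimensional unitary representations $\sigma$.*

*Proof.* The operators $b_g:T\mapsto a_gT\sigma(g)^*$ form an $\varepsilon$-representation on the Hilbert space of maps $V\to\mathcal H$, with the same $\varepsilon$ whatever $\sigma$ is. The number $\nu(a,\sigma)^2$ is the bottom of the spectrum of $\sum_g(b_g-1)^*(b_g-1)$.

Suppose there are counterexamples with $\varepsilon\to0$. Their ultraproduct is a unitary representation of $\Gamma$ for which the bottom of this spectrum lies in $[\gamma^2,\kappa^2]$. It has no nonzero invariant vectors because $\gamma>0$. This contradicts (3.1). □

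Let $O_N$ be the set of elements of order exactly $N$ in $(\mathbb Q/\mathbb Z)^3$. Define $\sigma_N$ on $\ell^2(O_N)$ by

$$(\sigma_N(t,A)\xi)(\omega)=e^{2\pi i\langle t,\omega\rangle}\,\xi(A^{\intercal}\omega).\tag{3.2}$$

The group $SL_3(\mathbb Z)$ is transitive on $O_N$, and distinct points give distinct characters of $\mathbb Z^3$. So $\sigma_N$ is irreducible. For $N>2$ we use the orthonormal basis consisting of the vectors $(\delta_\omega+\delta_{-\omega})/\sqrt2$ and $i(\delta_\omega-\delta_{-\omega})/\sqrt2$. In this basis the matrices $\sigma_N(g)$ have real algebraic entries that are computable from $N$.

For $p\in\{2,3\}$ let $\phi_p(t,A)=(pt,A)$. This is an injective endomorphism of $\Gamma$ whose image has index $p^3$. Write

$$a\circ\phi_p=(a(\phi_p(g)))_{g\in\Sigma},\qquad N\div p=N/\gcd(N,p).$$

The next lemma is an approximate form of Frobenius reciprocity.

**Lemma 3.2.** *There is a constant $C$ such that, for all $N$, all $p\in\{2,3\}$ and all $\varepsilon$-representations $a$, the numbers*

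$$\nu_1=\nu(a\circ\phi_p,\sigma_N),\qquad\nu_2=\min\{\nu(a,\sigma_M):M\div p=N\}$$

*satisfy $\nu_1\le C(\nu_2+\varepsilon)$ and $\nu_2\le C(\nu_1+\varepsilon)$.*

*Proof.* Let $\Omega=\{\omega:p\omega\in O_N\}$, and let $\rho$ be the representation on $\ell^2(\Omega)$ given by (3.2). Then $\rho=\bigoplus_{M\div p=N}\sigma_M$, so $\nu_2=\nu(a,\rho)$.

The isometry $(J\xi)(\omega)=p^{-3/2}\xi(p\omega)$ satisfies $\rho(\phi_p(h))J=J\sigma_N(h)$. The translations $t\in\Theta=\{0,\dots,p-1\}^3$ represent the cosets of $\phi_p(\Gamma)$. The isometries $\rho(t)J$, $t\in\Theta$, have orthogonal ranges, because a nontrivial character sums to zero over a fiber of $\omega\mapsto p\omega$. Since $|\Omega|=p^3|O_N|$, these ranges span $\ell^2(\Omega)$.

Below, constants depend only on finitely many fixed words, and not on $N$.

Let $T:\ell^2(\Omega)\to\mathcal H$ have $\|T\|_2=1$ and defect $\mu$. Telescoping gives $\|a(h)T-T\rho(h)\|_2=O(\mu)$ for each fixed $h$. Thus $TJ$ has defect $O(\mu)$ with respect to $a\circ\phi_p$ and $\sigma_N$. Also,

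$$1=\sum_{t\in\Theta}\|T\rho(t)J\|_2^2=O\big(\|TJ\|_2^2+\mu^2\big).$$

So $\|TJ\|_2$ is bounded below when $\mu$ is small. Since $\nu_1$ is bounded, the first inequality follows.

Conversely, let $T:\ell^2(O_N)\to\mathcal H$ have $\|T\|_2=1$ and defect $\mu$ with respect to $a\circ\phi_p$. Define $T'$ by $T'\rho(t)J=a(t)T$ for $t\in\Theta$. Then $\|T'\|_2\ge1$. For $g\in\Sigma$ and $t\in\Theta$, write $gt=t'\phi_p(h)$ with $t'\in\Theta$. Up to errors $O(\mu+\varepsilon)$ in $\|\cdot\|_2$,

$$a_gT'\rho(t)J=a_ga(t)T\approx a(t')a(\phi_p(h))T\approx a(t')T\sigma_N(h)=T'\rho(g)\rho(t)J.$$

Hence $T'$ has defect $O(\mu+\varepsilon)$. □

### 3.2. Counter machines

A two-counter machine has finitely many states. In each state it does one of three things:

- it increments a counter and goes to a prescribed state;
- it tests a counter, decrementing it and going to one state if it is positive, and going to another state if it is zero;
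- it halts.

By Minsky's theorem [Min67, Section 14.1], there is such a machine for which

$$\mathsf H=\{n:\text{the machine halts when started with counters }(n,0)\}$$

is recursively enumerable and undecidable. Fix this machine. We encode the counters $(i,j)$ by $5\cdot2^i3^j$ and write $\mathcal N$ for the set of these codes.

A **system** is a finite list of conditions on finitely many unknown sets $A_q\subseteq\mathcal N$. Each condition has one of the following forms, where $p\in\{2,3\}$ and $M_0\in\mathcal N$ are fixed.

- *Choice:* $A_q\subseteq A_{q'}\cup A_{q''}$, where $q'=q''$ is allowed.
- *Division by $p$ from $q$ to $q'$:* if $N\in A_q$, then $N\div p\in A_{q'}$.
- *Multiplication by $p$ from $q$ to $q'$:* if $N\in A_q$, then some $M\in A_{q'}$ has $M\div p=N$.
- *Exclusion:* $M_0\notin A_q$.

**Lemma 3.3.** *There is a system with a distinguished index $q_0$ such that:*

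1. *in every solution, $5\cdot2^n\notin A_{q_0}$ for all $n\in\mathsf H$;*
2. *in some solution, $5\cdot2^n\in A_{q_0}$ for all $n\notin\mathsf H$.*

*Proof.* For $p\in\{2,3\}$ introduce two indices $D_p$ and $I_p$.

For $D_p$, impose division by the other prime from $D_p$ to itself, and exclude $5$. These conditions force $A_{D_p}\subseteq\{N\in\mathcal N:p\mid N\}$, and that set satisfies them.

For $I_p$, impose division by $2$ and by $3$ from $I_p$ to itself, and exclude $5p$. These conditions force $A_{I_p}\subseteq\{N\in\mathcal N:p\nmid N\}$, and that set satisfies them.

Add an index for each state $q$ of the machine, with $q_0$ the initial state, and impose the following.

- Suppose $q$ increments the exponent of $p$ and goes to $q'$. Add an index $\hat q$. Impose multiplication by $p$ from $q$ to $\hat q$, together with $A_{\hat q}\subseteq A_{D_p}$ and $A_{\hat q}\subseteq A_{q'}$.
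- Suppose $q$ tests the exponent of $p$, going to $q'$ if it is positive and to $q''$ otherwise. Add indices $q^+,q^0$. Impose division by $p$ from $q^+$ to $q'$, together with
$$A_q\subseteq A_{q^+}\cup A_{q^0},\qquad A_{q^+}\subseteq A_{D_p},\qquad A_{q^0}\subseteq A_{I_p},\qquad A_{q^0}\subseteq A_{q''}.$$
- Suppose $q$ halts. Impose $A_q\subseteq A_{D_2}$ and $A_q\subseteq A_{I_2}$, so that $A_q=\emptyset$.

In any solution, if $N\in A_q$ and the machine moves from $(q,N)$ to $(q',N')$, then $N'\in A_{q'}$. This proves (1).

For (2), let $A_q$ consist of the codes from which the machine runs forever when started in state $q$. Take the largest possible sets for $D_p$ and $I_p$, and put $A_{\hat q}=pA_q$, $A_{q^+}=A_q\cap A_{D_p}$ and $A_{q^0}=A_q\cap A_{I_p}$. □

### 3.3. Relations that tolerate errors

In this subsection the variables are not assumed to be self-adjoint. An **$\varepsilon$-solution** of a set $\mathcal R$ of $*$-polynomials is an operator tuple $u$ with $\|r(u)\|\le\varepsilon$ for all $r\in\mathcal R$.

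**Proposition 3.4.** *There are $\varepsilon>0$ and a finite set $\mathcal R$ of $*$-polynomials with real algebraic coefficients, in variables that include a family $a=(a_g)_{g\in\Sigma}$, with the following properties.*

1. *In every $\varepsilon$-solution, $\nu(a,\sigma_{5\cdot2^n})>\kappa$ for all $n\in\mathsf H$.*
2. *There is an exact solution on $\ell^2$ in which $a$ is a unitary representation containing $\sigma_{5\cdot2^n}$ for all $n\notin\mathsf H$.*
3. *There is an exact solution in real algebraic numbers.*

*Proof.* For each index $q$ of the system in Lemma 3.3, take variables $a^q=(a^q_g)$ with the relations of a unitary representation of $\Gamma$. Put $a=a^{q_0}$. For each condition of the system, add new variables and the following relations, for all $g\in\Sigma$.

| Condition | Relations |
|---|---|
| Choice | $V^*V+V'^*V'=1$, $\ Va^q_g=a^{q'}_gV$, $\ V'a^q_g=a^{q''}_gV'$ |
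| Division | $V^*V=1$, $\ Va^q(\phi_p(g))=a^{q'}_gV$ |
| Multiplication | $V^*V=1$, $\ Va^q_g=a^{q'}(\phi_p(g))V$ |
| Exclusion | $\Delta_{M_0}(a^q)=4\kappa^2+Z^*Z$ |

In the last row, $Z$ is a square matrix of variables, the equation is read entrywise, and

$$\Delta_M(a)=\sum_{g\in\Sigma}\big(1\otimes a_g-\sigma_M(g)^{\intercal}\otimes1\big)^*\big(1\otimes a_g-\sigma_M(g)^{\intercal}\otimes1\big).$$

The bottom of the spectrum of $\Delta_M(a)$ is $\nu(a,\sigma_M)^2$.

(1) Given an $\varepsilon$-solution, define

$$A_q=\{N\in\mathcal N:\nu(a^q,\sigma_N)\le\kappa\}.$$

We claim that these sets solve the system if $\varepsilon$ is small. Let $\gamma>0$ be small, and choose $\varepsilon\le\gamma$ as in Lemma 3.1. If $N\in A_q$, then in fact $\nu(a^q,\sigma_N)<\gamma$. Choose $T$ with $\|T\|_2=1$ and defect less than $\gamma$. All constants below are independent of $N$ and of the $\varepsilon$-solution.

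- For a choice, $VT$ and $V'T$ have defect $O(\gamma)$, and $\|VT\|_2^2+\|V'T\|_2^2\ge1-\varepsilon$. So $\nu(a^{q'},\sigma_N)$ or $\nu(a^{q''},\sigma_N)$ is $O(\gamma)$.
- For a division, Lemma 3.2 gives $\nu(a^q\circ\phi_p,\sigma_{N\div p})=O(\gamma)$. Composing with $V$ gives $\nu(a^{q'},\sigma_{N\div p})=O(\gamma)$.
- For a multiplication, $VT$ shows that $\nu(a^{q'}\circ\phi_p,\sigma_N)=O(\gamma)$. By Lemma 3.2, $\nu(a^{q'},\sigma_M)=O(\gamma)$ for some $M$ with $M\div p=N$. This $M$ is $N$ or $pN$, so it lies in $\mathcal N$.
- For an exclusion, $\nu(a^q,\sigma_{M_0})^2\ge4\kappa^2-O(\gamma)$.

Fix $\gamma$ so small that the bounds in the first three cases are at most $\kappa$, and the bound in the last case exceeds $\kappa^2$. The claim follows, and Lemma 3.3(1) gives (1).

(2) In an irreducible representation of $\Gamma$ with finite image, the characters of $\mathbb Z^3$ that occur form a single orbit $O_N$. Call $N$ the *level* of the representation. There are countably many such representations.

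Take the solution $(A_q)$ from Lemma 3.3(2). Let $a^q$ be the direct sum of the trivial representation and of all these irreducible representations with level in $A_q$, each with countably infinite multiplicity. Realize every $a^q$ on $\ell^2$. Because the multiplicities are infinite, it suffices to construct the required intertwiners on each irreducible summand $\rho$ of $a^q$. The trivial summand embeds in every target, so let $\rho$ have level $N\in A_q$.

For a choice, $\rho$ occurs in $a^{q'}$ or in $a^{q''}$. For a division, every irreducible summand of $\rho\circ\phi_p$ has level $N\div p$, and so occurs in $a^{q'}$.

For a multiplication, choose $M\in A_{q'}$ with $M\div p=N$. Induce $\rho\circ\phi_p^{-1}$ from $\phi_p(\Gamma)$ to $\Gamma$. The result has finite image. Its restriction to $\mathbb Z^3$ is induced from $p\mathbb Z^3$, so it contains every character $\omega$ with $p\omega\in O_N$. Hence it has an irreducible summand $\rho'$ of level $M$. By Frobenius reciprocity, $\rho$ embeds in $\rho'\circ\phi_p$.

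For an exclusion, $a^q$ does not contain $\sigma_{M_0}$. Applying (3.1) to $a^q\otimes\overline{\sigma_{M_0}}$ gives $\Delta_{M_0}(a^q)\succeq4\kappa^2$. Take $Z=(\Delta_{M_0}(a^q)-4\kappa^2)^{1/2}$.

(3) Put all $a^q_g=1$, $V=1$ and $V'=0$. Since $\sigma_{M_0}$ has no nonzero invariant vectors, $Z$ can be chosen as above. □

### 3.4. Passing to one constraint in two variables

**Theorem 3.5.** *There are $m\in\mathbb N$, a nonempty open set $\mathcal S\subseteq\mathrm{Sym}_{2m}$ and a computable sequence of symmetric polynomials $f_n\in\mathbb Q\langle x,y\rangle$ with the following properties. Every $s\in\mathcal S$ is Archimedean, has degree $2m$ and satisfies $s(0,0)>0$. For every $s\in\mathcal S$ and every $n$, we have $\|f_n\|\le2$ on $\mathcal D_s$, and*

$$\lambda_{\min}(f_n,s)\ge1\quad\text{if }n\in\mathsf H,\qquad\lambda_{\min}(f_n,s)\le-1\quad\text{if }n\notin\mathsf H.$$

*Proof.* Add two variables $z_0,z_1$, with no relations, to those of Proposition 3.4, and call all the variables $u_1,\dots,u_k$. Extend the scalar solution $u^0$ of part (3) by $z_0=z_1=0$. Extend the solution $u^\infty$ of part (2) by $z_j=S_j^*$, where $S_0,S_1$ are isometries on $\ell^2$ with orthogonal ranges.

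*Step 1: two symmetric variables.* Let $\ell_0(y),\dots,\ell_{k+2}(y)$ be the Lagrange polynomials for the nodes $0,\dots,k+2$. Put $x_{ij}=\ell_i(y)\,x\,\ell_j(y)$ and

$$U_i=u_i^0\,\ell_0(y)+\sum_{j=1}^{k+2}x_{j1}\,x_{12}\,x_{2,i+2}\,x_{i+2,1}\,x_{1j}.$$

Then $U_i(0,0)=u_i^0$.

On $(\ell^2)^{k+2}$ let $Y_\infty=\operatorname{diag}(1,\dots,k+2)$. Let $X_\infty$ have identity blocks throughout its first row and column, the block $u_i^\infty$ in position $(2,i+2)$, its adjoint in position $(i+2,2)$, and zeros elsewhere. Multiplying matrix units gives

$$U_i(X_\infty,Y_\infty)=I_{k+2}\otimes u_i^\infty.$$

From now on we substitute $U_i$ for $u_i$. In particular, $a_g,z_0,z_1$ become elements of $\mathbb R\langle x,y\rangle$.

*Step 2: the constraints.* Put

$$\sigma=2\varepsilon^{-2}\sum_{r\in\mathcal R}r(U)^*r(U).$$

This polynomial vanishes at $(0,0)$ and at $(X_\infty,Y_\infty)$. Choose $m\ge2$ with $2m>\deg\sigma$, and then $\eta>0$ with $\eta W_m(X_\infty,Y_\infty)\preceq\frac12$. Let

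$$\mathcal S=\{1-\sigma-\eta W_m+h:\ h\in\mathrm{Sym}_{2m},\ \|h\|_1<\delta\}.$$

By Lemma 2.1, for small $\delta<\eta$ all these constraints are Archimedean, and their feasible sets lie in one ball $\mathcal B_R$, with $R$ an integer. Shrink $\delta$ so that $\|h\|\le\frac14$ on $\mathcal B_R$.

Then each $s\in\mathcal S$ is strictly positive at $(0,0)$ and at $(X_\infty,Y_\infty)$. On $\mathcal D_s$ we have $\sigma\preceq\frac54$. Hence $U(X,Y)$ is an $\varepsilon$-solution of $\mathcal R$ for every $(X,Y)\in\mathcal D_s$.

*Step 3: the objectives.* Let $N=5\cdot2^n$. For $1\le i\le\dim\sigma_N$ put $w_i=z_0z_1^i$, and define

$$d_{g,i}=a_gw_i-\sum_j\sigma_N(g)_{ji}\,w_j,\qquad F_n=\sum_{g,i}d_{g,i}^*d_{g,i}-\kappa^2\sum_iw_i^*w_i.$$

Given $(X,Y)\in\mathcal D_s$ and a vector $v$, let $T$ be the map with columns $w_i(X,Y)v$. Then $\langle F_n(X,Y)v,v\rangle$ is the squared defect of $T$ minus $\kappa^2\|T\|_2^2$. If $n\in\mathsf H$, Proposition 3.4(1) therefore gives $F_n\succeq0$ on $\mathcal D_s$.

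If $n\notin\mathsf H$, choose an exact intertwiner $T$ from $\sigma_N$ into the representation $a$ of $u^\infty$, with $\|T\|_2=1$ and columns $T_i$. The unit vector $v=\sum_iS_1^iS_0T_i$, placed in the first summand of $(\ell^2)^{k+2}$, satisfies $w_iv=T_i$. Hence $\langle F_n(X_\infty,Y_\infty)v,v\rangle=-\kappa^2$.

It remains to normalize. The coefficients of $F_n$ are real algebraic and computable from $n$, so we can compute a bound $M_n$ for $\|F_n\|$ on $\mathcal B_R$. Let $\chi$ be the continuous function that equals $-\frac32$ on $(-\infty,-\kappa^2]$, equals $\frac32$ on $[0,\infty)$, and is affine in between. Compute a polynomial $\chi_n$ within $\frac14$ of $\chi$ on $[-M_n,M_n]$. Let $f_n$ be a symmetric rational polynomial within $\frac14$ of $\chi_n(F_n)$ on $\mathcal B_R$. The spectral mapping theorem gives the assertions. □

The next corollary holds for every $s\in\mathcal S$, whether or not its coefficients are computable.

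**Corollary 3.6.** *Let $s\in\mathcal S$.*

1. *No algorithm approximates $\lambda_{\min}(f,s)$ with error less than $1$ for all rational symmetric $f$ with $\|f\|\le2$ on $\mathcal D_s$.*
2. *No algorithm produces, for each such $f$, a sequence of upper bounds converging to $\lambda_{\min}(f,s)$.*
3. *For every computable function $D:\mathbb N\to\mathbb N$ there are a rational symmetric $f$ and an order $d\ge D(\deg f)$ such that $1\preceq f\preceq2$ on $\mathcal D_s$, but $\lambda^{(d)}(f,s)<0$. In particular, $f$ is not a sum of terms $p^*p$ and $p^*sp$ of degree at most $2d$.*

*Proof.* An algorithm as in (1) would decide $\mathsf H$. An algorithm as in (2) would enumerate the complement of $\mathsf H$, and so would also decide $\mathsf H$.

For (3), put $d_n=\max\{D(\deg f_n),\deg f_n,m\}$. Suppose that $\lambda^{(d_n)}(f_n,s)\ge0$ for all $n\in\mathsf H$. Choose a box $\mathcal Q$ with rational vertices such that $s\in\mathcal Q\subseteq\mathcal S$. Consider the statement

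> there is $s'\in\mathcal Q$ such that $\varphi(f_n)\ge0$ for every $\varphi$ that is feasible in (1.2) for $s'$ at order $d_n$.

It is true for $n\in\mathsf H$ by assumption. It is false for $n\notin\mathsf H$, because $\lambda^{(d_n)}(f_n,s')\le\lambda_{\min}(f_n,s')\le-1$ for all $s'\in\mathcal S$. It is a first-order sentence about real numbers that can be computed from $n$. Tarski's decision procedure [Tar51] would therefore decide $\mathsf H$. □

**Remark 3.7.** If objectives may have matrix coefficients, their degree can be kept fixed. The polynomials $\Delta_{5\cdot2^n}(a)-\kappa^2$ have bounded degree and are uniformly bounded on $\mathcal B_R$. They are positive semidefinite on $\mathcal D_s$ for $n\in\mathsf H$, and have $-\kappa^2$ in their spectrum at $(X_\infty,Y_\infty)$ for $n\notin\mathsf H$.

## 4. Robust failure of flatness

We now fix the degree of a scalar objective. The constraints of this section are chosen so that every feasible pair of matrices can be improved by a dilation.

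### 4.1. The constraints

In this section $a,b,c\in\{0,1,2,3,4\}$, and indices are added modulo $5$. Let $\ell_a(y)$ be the Lagrange polynomials for these five nodes. Put $x_{ab}=\ell_a(y)\,x\,\ell_b(y)$, $\pi(y)=\prod_a(y-a)$ and

$$s_0=1+\sum_{a,b}\alpha_{ab}\,x_{ab}x_{ba},\qquad\alpha_{ab}=\begin{cases}-1,&b-a\in\{0,1,2\},\\ \tfrac14,&b-a\in\{3,4\}.\end{cases}$$

Then $\deg s_0\le18$. We consider the constraints

$$s=s_0-\eta W_{10}-K\pi(y)^2+h,\qquad h\in\mathrm{Sym}_{20},\quad\|h\|_1<\delta.\tag{4.1}$$

**Lemma 4.1.** *For every $0<\eta\le\frac14$ there are $K>0$ and $0<\delta\le\eta$ such that each $s$ in (4.1) is Archimedean, and each $(X,Y)\in\mathcal D_s$ has $\|X\|\le10$ and the spectrum of $Y$ within $\eta$ of $\{0,\dots,4\}$.*

*Proof.* Lemma 2.1 gives Archimedeanity and a ball $\mathcal B_R\supseteq\mathcal D_s$ that does not depend on $K$. Shrink $\delta$ so that $\|h\|\le\frac12$ on $\mathcal B_R$. On $\mathcal D_s$ we then have $s_0\succeq-\frac12$ and $K\pi(Y)^2\preceq s_0+\frac12$. So the spectrum of $Y$ approaches the five nodes uniformly as $K\to\infty$.

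Let $E_a$ be the spectral projection of $Y$ near $a$, and put $\hat Y=\sum_aaE_a$. For large $K$ we have $\|Y-\hat Y\|\le\eta$ and $s_0(X,\hat Y)\succeq-1$.

Let $M=\max_{a,b}\|E_aXE_b\|^2$. Compressing the last inequality by $E_a$ gives

$$\|E_aXE_b\|^2\le2+M/2\qquad\text{for }b-a\in\{0,1,2\}.$$

Every block of $X$ is one of these blocks or the adjoint of one. Hence $M\le4$ and $\|X\|\le10$. □

The absolute constant $\eta$ will be fixed in Lemma 4.2. We take it small enough that $s(0,c)\ge\frac12$ for all $c$.

### 4.2. Dilations

Let $(X,Y)\in\mathcal D_s$ act on $\mathcal H$, and put $\mathcal H_a=E_a\mathcal H$. A **direction** consists of a number $\tau\ge0$ and finite-rank operators $T_c\succeq0$ supported on $\mathcal H_{c+1}\oplus\mathcal H_{c+2}$, with

$$\tau+\sum_c\operatorname{tr}T_c\le1.$$

Factor $T_c=V_cV_c^*$ with $V_c:\mathcal H'_c\to\mathcal H$ and $\mathcal H'_c$ finite-dimensional. Put $V=(V_0,\dots,V_4)$. On $\mathcal H\oplus\bigoplus_c\mathcal H'_c$ define

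$$X_t=\begin{pmatrix}X-t^2\tau&tV\\tV^*&0\end{pmatrix},\qquad Y_t=Y\oplus\bigoplus_cc\,I_{\mathcal H'_c}.$$

For a word $w$, set

$$A^w_c(T)=\sum_{w=w_1xy^jxw_2}c^j\,w_1(X,Y)\,T\,w_2(X,Y),$$

with $0^0=1$. Set $B_c^w=c^jw_1(X,Y)$ if $w=w_1xy^j$, and $B^w_c=0$ if $w$ contains no $x$. Extend both definitions linearly in $w$. Multiplying out shows that, for symmetric $q$,

$$q(X_t,Y_t)=\begin{pmatrix}q(X,Y)+t^2\big(\sum_cA^q_c(T_c)-\tau q_x\big)&t\,(B_c^qV_c)_c\\ *&\bigoplus_cq(0,c)I+O(t^2)\end{pmatrix}+O(t^3).\tag{4.2}$$

Here $q_x$ is the derivative of $q(X+\xi,Y)$ at $\xi=0$, and the entry $*$ is the adjoint of the upper right entry. The error terms are uniform over $\mathcal D_s$ and over all directions.

Put

$$\mathcal A_c(T)=A_c^s(T)-4B_c^sT(B_c^s)^*.$$

The term $K\pi(y)^2$ contributes nothing to $A^s_c$, $B^s_c$, $s_x$ or $s(0,c)$. In particular, $\|s_x\|\le C_0$ for an absolute constant $C_0\ge1$. Completing the square in (4.2) gives, for small $t>0$,

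$$s(X_t,Y_t)\succeq\big(s(X,Y)+t^2M\big)\oplus\tfrac18I-Ct^3,\qquad M=\sum_c\mathcal A_c(T_c)-C_0\tau.\tag{4.3}$$

The next lemma says that no finite-rank multiplier can block all dilations. Put $p=1/40$.

**Lemma 4.2.** *The following holds if $\eta$ is small enough. Let $\Lambda,G\succeq0$ have finite rank, with $\operatorname{tr}\Lambda=1$, $\operatorname{rank}\Lambda\le n$ and $\operatorname{tr}G^p\le\frac1{20}$. Then there are $c$ and a unit vector $\xi\in\mathcal H_{c+1}\oplus\mathcal H_{c+2}$ such that*

$$\operatorname{tr}\big(\Lambda\mathcal A_c(\xi\xi^*)\big)-\langle G\xi,\xi\rangle\ge(80n)^{-40}.$$

*Proof.* First replace $s$ by $s_0$ and $Y$ by $\hat Y$. Then

$$A_c(T)=\sum_a\alpha_{ac}E_aTE_a,\qquad B_c=\sum_b\alpha_{cb}E_cXE_b.$$

For $T$ supported on $\mathcal H_{c+1}\oplus\mathcal H_{c+2}$, this gives

$$\mathcal A_c(T)=\tfrac14\sum_aE_aTE_a-4E_cXTXE_c.$$

Restoring $s$ and $Y$ adds a bounded number of terms $FTF'$ with $\|F\|\|F'\|=O(\eta)$. For $T\succeq0$ we have $FTF'+(FTF')^*\succeq-FTF^*-F'^*TF'$. After balancing the norms of $F$ and $F'$, we obtain

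$$\mathcal A_c(T)\succeq\tfrac14\sum_aE_aTE_a-4E_cXTXE_c-\sum_{i=1}^{k_0}F_{c,i}TF_{c,i}^*,\qquad\|F_{c,i}\|^2\le C_1\eta,$$

with absolute constants $k_0,C_1$. Fix $\eta$ so that $5k_0(C_1\eta)^p\le\frac14$.

Put $\beta=(80n)^{-40}$ and $\Lambda_a=E_a\Lambda E_a$, and suppose the conclusion fails. Then, as quadratic forms on $\mathcal H_{c+1}\oplus\mathcal H_{c+2}$,

$$\tfrac14(\Lambda_{c+1}+\Lambda_{c+2})\preceq4X\Lambda_cX+\sum_iF_{c,i}^*\Lambda F_{c,i}+G+\beta I.\tag{4.4}$$

On positive finite-rank operators, the function $S\mapsto\operatorname{tr}S^p$ is monotone and subadditive [McC67]. It also satisfies $\operatorname{tr}(F^*SF)^p\le\|F\|^{2p}\operatorname{tr}S^p$. Let $\theta_a=\operatorname{tr}\Lambda_a^p$ and $\theta=\sum_a\theta_a$. Subadditivity applied to $\Lambda=\sum_a\Lambda^{1/2}E_a\Lambda^{1/2}$ gives

$$\theta\ge\operatorname{tr}\Lambda^p\ge1.$$

Compress (4.4) to the range of its left side, which has dimension at most $2n$. Taking $\operatorname{tr}(\cdot)^p$ gives

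$$4^{-p}(\theta_{c+1}+\theta_{c+2})\le400^p\theta_c+k_0(C_1\eta)^p\theta+\tfrac1{20}+2n\beta^p.$$

Sum over $c$ and use $2\cdot4^{-p}-400^p>\frac34$. We get

$$\tfrac34\theta\le\tfrac14\theta+\tfrac14+\tfrac18,$$

which contradicts $\theta\ge1$. □

### 4.3. Lower bounds for relaxations and for matrices

**Theorem 4.3.** *Let $\mathcal S'\subseteq\mathrm{Sym}_{20}$ be the nonempty open set of constraints (4.1). For every $D\ge1$ there is an open neighborhood $\mathcal F$ of $x$ in $\mathrm{Sym}_D$ with the following property. For each $(f,s)\in\mathcal F\times\mathcal S'$ there is $C>1$ such that:*

1. *every pair of $n\times n$ matrices $(X,Y)\in\mathcal D_s$ satisfies $f(X,Y)\succeq\lambda_{\min}(f,s)+C^{-1}n^{-120}$;*
2. *$\lambda^{(d)}(f,s)\le\lambda_{\min}(f,s)-C^{-d}$ for every $d\ge\max\{10,D/2\}$.*

*Proof.* Below, $C$ denotes a constant that may depend on $f,s$ and may grow from line to line. Let $(X,Y)\in\mathcal D_s$, and let $v$ be a unit vector.

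*Step 1: the objective.* Write $f=x+f'$ with $\|f'\|_1$ small. Then $f_x\succeq\frac12$, and $A_c^f=A_c^{f'}$. As in the proof of Lemma 4.2, there is $G\succeq0$ such that

$$\langle A_c^f(T)v,v\rangle\le\operatorname{tr}(GT)\qquad\text{for all }c\text{ and all }T\succeq0.$$

Here $G$ is a sum of rank-one operators of norm $O(\|f'\|_1)$. Their number and the implied constant depend only on $D$. Choose $\mathcal F$ so small that $\operatorname{tr}(4C_0G)^p\le\frac1{20}$. By (4.2),

$$\langle f(X_t,Y_t)v,v\rangle\le\langle f(X,Y)v,v\rangle-t^2\mu+Ct^3,\qquad\mu=\frac\tau2-\sum_c\operatorname{tr}(GT_c).\tag{4.5}$$

*Step 2: a good direction.* Let $P$ be the projection onto an $n$-dimensional subspace $L\subseteq\mathcal H$. Put

$$\beta=\frac{(80n)^{-40}}{2(1+4C_0)}.$$

We claim that some direction satisfies

$$PMP\succeq\beta P,\qquad\mu\ge\beta.\tag{4.6}$$

The pairs $(PMP,\mu)$ form a convex set in a finite-dimensional space. By separation, it suffices to prove the following: for every $\Lambda\succeq0$ on $L$ and $\lambda_0\ge0$ with $\operatorname{tr}\Lambda+\lambda_0=1$, some direction has

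$$\operatorname{tr}(\Lambda M)+\lambda_0\mu\ge2\beta.$$

If $4C_0\operatorname{tr}\Lambda\le\lambda_0$, take $\tau=1$ and all $T_c=0$. The left side is then at least $\lambda_0/4\ge\frac18$.

Otherwise $\operatorname{tr}\Lambda\ge1/(1+4C_0)$. Apply Lemma 4.2 to $\Lambda/\operatorname{tr}\Lambda$ and $4C_0G$. Take $T_c=\xi\xi^*$, with $\tau$ and the other $T_{c'}$ equal to zero. The left side is at least $(80n)^{-40}\operatorname{tr}\Lambda\ge2\beta$. This proves (4.6).

*Step 3: matrices.* Let $\dim\mathcal H=n$, and take $L=\mathcal H$ and $t=\beta/(2C)$. By (4.3) and (4.6), the pair $(X_t,Y_t)$ is feasible. By (4.5),

$$\lambda_{\min}(f,s)\le\langle f(X,Y)v,v\rangle-\frac{\beta^3}{8C^2}.$$

Since $v$ is arbitrary, (1) follows.

*Step 4: relaxations.* For arbitrary $\mathcal H$, let $L$ be the span of the vectors $w(X,Y)v$ with $|w|\le d$. Then $n\le2^{d+1}$, so $\beta\ge C^{-d}$. Take a direction as in (4.6), and let $\varphi_t$ be the functional of $(X_t,Y_t)$ and $v$.

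If $\deg q\le d$, then $q(X_t,Y_t)v$ has norm at most $C^d\|q\|_1$. It lies within $C^dt\|q\|_1$ of the vector $q(X,Y)v\in L$. Since $s(X,Y)\succeq0$ and $PMP\succeq0$, inequality (4.3) gives

$$\varphi_t(q^*sq)\ge-C^dt^3\|q\|_1^2.$$

Let $\psi$ be the functional from Lemma 2.2. With a larger $C$, the functional

$$\varphi=\frac{\varphi_t+C^dt^3\psi}{1+C^dt^3}$$

is feasible for (1.2). By (4.5), after enlarging $C$ again,

$$\varphi(f)\le\langle f(X,Y)v,v\rangle-\beta t^2+C^dt^3.$$

Choose $t=\beta/(2C^d)$ and take the infimum over $(X,Y)$ and $v$. This proves (2). □

**Corollary 4.4.** *For $(f,s)\in\mathcal F\times\mathcal S'$, no relaxation is exact and no pair of matrices is a minimizer. No optimal Hankel matrix of order $d$ is flat over its submatrix of order $d-10$.*

*Proof.* The first two assertions are immediate. In the flat case, the GNS construction would give a feasible pair of matrices attaining $\lambda^{(d)}(f,s)$ [PNA10; KPV18, Sections 2.2 and 4.1]. This contradicts Theorem 4.3(2). □

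The argument of [KPV18, Section 4.4] derives exactness from positive definite localizing matrices and a sufficiently small departure from flatness. On $\mathcal F\times\mathcal S'$ these hypotheses therefore fail at every order.

## 6pt5. Conclusions

A small perturbation of the data does not make NCPOP behave like POP. On one open set of constraints, the optimum is not a computable function of the objective, and no computable relaxation order guarantees a fixed accuracy. On an open set of problems of fixed degree, the relaxations are never exact and no matrix minimizer exists. Theorems on extraction in NCPOP therefore need structural hypotheses, such as convexity, and genericity cannot replace them.

The two open sets are different, and the objectives in Theorem 3.5 have unbounded degree. We do not know whether there is an open set of pairs $(f,s)$, both of fixed degree, on which every rational instance has an uncomputable optimum.

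## References

[BHV08] B. Bekka, P. de la Harpe, A. Valette: *Kazhdan's property (T)*, Cambridge University Press, 2008.

[Cha26] A. Chaturvedi: *No finite NPA level characterizes the complete quantum set in the simplest Bell scenario*, preprint arXiv:2607.14569.

[CV15] M. Coudron, T. Vidick: *Interactive proofs with approximately commuting provers*, ICALP 2015, arXiv:1510.00102.

[FKM+] M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette, W. Slofstra, Y. Zhao: *The NPA hierarchy does not always attain the commuting operator value*, preprint arXiv:2510.04943.

[HKM12] J. W. Helton, I. Klep, S. McCullough: *The convex Positivstellensatz in a free algebra*, Adv. Math. 231 (2012) 516–534.

[HM04] J. W. Helton, S. McCullough: *A Positivstellensatz for non-commutative polynomials*, Trans. Amer. Math. Soc. 356 (2004) 3721–3737.

[KPV18] I. Klep, J. Povh, J. Volčič: *Minimizer extraction in polynomial optimization is robust*, SIAM J. Optim. 28 (2018) 3177–3207.

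[Las01] J.-B. Lasserre: *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001) 796–817.

[Lin25] J. Lin: *MIP$^{\mathrm{co}}$ = coRE*, preprint, 2025.

[LMSS92] P. Lincoln, J. Mitchell, A. Scedrov, N. Shankar: *Decision problems for propositional linear logic*, Ann. Pure Appl. Logic 56 (1992) 239–311.

[MT07] V. Manuilov, K. Thomsen: *On the lack of inverses to C\*-extensions related to property T groups*, Canad. Math. Bull. 50 (2007) 268–283.

[McC67] C. A. McCarthy: *$c_p$*, Israel J. Math. 5 (1967) 249–271.

[MSZ] A. Mehta, W. Slofstra, Y. Zhao: *Positivity is undecidable in tensor products of free algebras*, preprint arXiv:2312.05617.

[Min67] M. L. Minsky: *Computation: finite and infinite machines*, Prentice-Hall, 1967.

[Nie13] J. Nie: *Certifying convergence of Lasserre's hierarchy via flat truncation*, Math. Program. 142 (2013) 485–510.

[Nie14] J. Nie: *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program. 146 (2014) 97–121.

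[NS07] J. Nie, M. Schweighofer: *On the complexity of Putinar's Positivstellensatz*, J. Complexity 23 (2007) 135–150.

[Pak26] A. Pakhunov: *No finite level of the NPA hierarchy is exact for the doubly-tilted CHSH functional near the critical tilt*, preprint arXiv:2607.13762.

[PNA10] S. Pironio, M. Navascués, A. Acín: *Convergent relaxations of polynomial optimization problems with noncommuting variables*, SIAM J. Optim. 20 (2010) 2157–2180.

[Tar51] A. Tarski: *A decision method for elementary algebra and geometry*, University of California Press, 1951.

[Was91] S. Wassermann: *C\*-algebras associated with groups with Kazhdan's property T*, Ann. of Math. 134 (1991) 423–431.
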